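# Estimating Optimal Revenue in Auctions with Many Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who has only samples of the bidders' values does not know how much revenue the best auction would raise. Learning a near-optimal auction reveals this number, but for $n$ independent bidders that takes $\Omega(n/\epsilon^2)$ samples. We determine how many samples the number alone requires. For values in $[0,1]$ and additive error $\epsilon$, the answer is $\Theta(n/(\epsilon^2\log n))$ for one item and $\Theta(nk/(\epsilon^2\log n))$ for $k\le\sqrt n$ identical items. The lower bound holds for all small $\epsilon$, and the upper bound for $\epsilon\ge\exp(-n^{1/4})$. Our estimator adapts an idea from optimal policy value estimation in contextual bandits: replace a maximum by a polynomial, and estimate its monomials without bias. The optimal rate comes from a polynomial whose monomials involve few price intervals at every scale. As an application, we estimate the revenue that a given auction loses, using fewer samples than are needed to learn an optimal replacement.

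## 1 Introduction

Myerson's theorem describes the revenue-optimal auction for bidders whose value distributions are known [Mye81]. When the distributions are available only through samples, the usual objective is to learn an *auction* whose revenue is close to the optimum, $\mathrm{OPT}$. This problem is well understood. For one item and $n$ independent bidders with values in $[0,1]$, $\Omega(n/\epsilon^2)$ samples are necessary, and that many suffice up to logarithmic factors [GHZ19].

A seller often needs the *number* $\mathrm{OPT}$ first. Suppose she runs a second-price auction and is considering a design tailored to individual bidders. Her current revenue is easy to measure. Whether a redesign is worthwhile depends on the revenue of an auction that she does not yet know how to build.

We therefore ask: *how many samples does it take to estimate the optimal revenue, and is this fewer than it takes to learn an optimal auction?* The best upper bound we know of comes from learning an auction and then evaluating it. We know of no earlier lower bound that grows with $n$.

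Lee, Kong, Pacchiano, Muthukumar and Brunskill [LKPMB23] studied the analogous question for linear contextual bandits. They approximate the maximum over actions by a polynomial and estimate each monomial by a product of independent unbiased estimates. Auctions present two further obstacles. The maximum ranges over a continuum of prices, and competition makes revenue a non-additive function of the bidders' distributions. We overcome both without losing any factor in $n$ or $\epsilon$.

### 1.1 Contributions

Our first result is a lower bound (Theorem 1). With $k$ items, estimating $\mathrm{OPT}$ requires $\Omega(nk/(\epsilon^2\log n))$ samples, even when all values lie in $\{0,\frac12,1\}$. So the square-root savings seen in bandits are impossible here.

Our second result concerns a single buyer (Theorem 2). We obtain an estimator of the best posted-price revenue whose bias is $\sqrt L$ times smaller than the usual sampling error, at the cost of fluctuations $e^{O(L)}$ times larger. The guarantee does not depend on the number of possible prices.

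Our main result (Algorithm 1 and Theorem 3) takes $L$ proportional to $\log n$ and averages out the fluctuations across bidders. It matches the lower bound up to a constant factor for $k\le\sqrt n$ and $\epsilon\ge\exp(-n^{1/4})$. For one item, estimation is therefore cheaper than learning by a factor of at least order $\log n$.

### 1.2 Related Work

Cole and Roughgarden [CR14] initiated the study of the sample complexity of auctions with non-identical bidders. After improvements including [MR15, DHP16], Guo, Huang and Zhang [GHZ19] settled it up to logarithmic factors. Chen, Huang, Majdi and Yan [CHMY22] give the bound $O(nk\epsilon^{-2}\log(nk/\epsilon))$ for rank-$k$ matroids at constant confidence. The lower bounds in this literature concern finding an auction, and do not apply to estimating its value.

Estimating an optimal value without the optimizer was studied for regression and classification in [KV18], and for bandits in [KVB20, LKPMB23]. Polynomial approximation and its dual, moment matching, are the standard tools for nonsmooth functionals [LNS99, CL11]. They give logarithmic savings for entropy and $L_1$ distance [VV11, WY16, JHW18]. Those functionals are sums of terms in one or two variables, whereas a single bidder contributes unboundedly many. Our lower bound follows the two-prior method of these works.

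We also borrow deconvolution kernels [SC90], sampling from signed measures [PWB15], and the low-degree approximation of OR [NS94]. We make that approximation robust as in [BNRW07] and compose it recursively, in the spirit of [HMW03]. Our search schedule resembles robust phase estimation [KLY15].

## 2 Preliminaries

**Notation.** Logarithms are natural and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Setting.** There are $k$ identical items and $n>k$ bidders, each wanting one item. The values $v_i\in[0,1]$ are independent, with arbitrary unknown distributions. A *sample* is one profile $(v_1,\dots,v_n)$. We write $\mathrm{OPT}$ for the largest expected revenue of a truthful, individually rational auction.

The best profit from selling to bidder $i$ alone, at production cost $\lambda\in[0,1]$, is
$$G_i(\lambda)=\sup_{p\in[\lambda,1]}(p-\lambda)\Pr[v_i\ge p].$$
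This function is convex, nonincreasing, 1-Lipschitz, and zero at $1$. We call any function on $[0,1]$ with these properties a *profit curve*, and we write $G=\sum_iG_i$.

Let $q_i$ be minus the right derivative of $G_i$. Let $\varphi_i\in[0,1]$ be independent random variables with $\Pr[\varphi_i>\lambda]=q_i(\lambda)$, so that $G_i(\lambda)=\mathbb E(\varphi_i-\lambda)_+$. For any profit curves, define
$$\mathrm{Rev}(G_1,\dots,G_n)=\mathbb E[\text{sum of the $k$ largest }\varphi_i]=\int_0^1\mathbb E\min\{k,\#\{i:\varphi_i>\lambda\}\}\,d\lambda.\tag{1}$$

The curve $G_i$ is the conjugate of bidder $i$'s ironed revenue curve. Hence $\varphi_i$ is distributed as the positive part of the ironed virtual value, and Myerson's theorem states that $\mathrm{OPT}=\mathrm{Rev}(G_1,\dots,G_n)$ [Mye81; Har, Chapter 3].

Let $\tau$ be the $k$th largest of all the $\varphi_j$, and let $\tau_{-i}$ be the $k$th largest with $j\ne i$. Then
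$$\mathrm{Rev}=\mathbb E[\text{sum of the $k$ largest }\varphi_j,\ j\neq i]+\mathbb E\,G_i(\tau_{-i}).\tag{2}$$

## 3 Information-Theoretic Results

We begin with a limit on how much any estimator can save. We then construct the single-buyer estimator that will attain this limit.

### 3.1 Hardness Results

**Theorem 1.** *There are absolute constants $c,C,n_0$ such that the following holds for $n\ge n_0$, $1\le k<n$ and $m\ge Cn/\log n$. No estimator using $m$ samples has error at most $c\sqrt{nk/(m\log n)}$ with probability $2/3$ on every instance. This remains true when all values lie in $\{0,\frac12,1\}$.*

In the hard instances, the prices $\frac12$ and $1$ are nearly tied for every bidder, so revenue has a kink. Appendix A constructs two priors that the kink separates but the samples do not.

### 3.2 A Polynomial-Based Estimator for One Buyer

Suppose we observe a Poisson process with unknown finite intensity $\mu$ on $(0,1]$. We want to estimate
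$$F(\mu)=\sup_{p\in(0,1]}p\,\mu([p,1]).$$
It is convenient to describe unbiased estimation as a way of simulating a more accurate procedure.

**Definition 3.1.** A *weighted procedure of cost $\kappa$* uses the data and internal randomness to produce an output $Z$ and a real weight $\omega$ with $|\omega|\le e^\kappa$. For every $\mu$, the map $f\mapsto\mathbb E[\omega f(Z)]$ must be expectation under some probability distribution. We call this distribution the *virtual law* of $Z$, and write $\Pr^*$ and $\mathbb E^*$ for it.

Weights may be negative, but $\mathbb E\omega=1$. An ordinary statistic has weight $1$ and cost $0$.

**Theorem 2.** *There is an absolute constant $C_*\ge1$ such that, for every $\sigma,m>0$ and every compact interval $I\subset[0,\infty)$, some weighted procedure of cost at most $C_*/\sigma^2$ outputs $Z\in I$ and satisfies*
$$\mathbb E^*\big(Z-\sqrt{F(\mu)}\big)^2\le\sigma^2$$
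*whenever $\mu((0,1])\le m$ and $\sqrt{F(\mu)}\in I$.*

In particular, for any fixed number $x$, the ordinary statistic $x+\omega(Z^2-x)$ estimates $F(\mu)$ with bias at most
$$2\sigma\sqrt{F(\mu)}+\sigma^2.\tag{3}$$

The construction has three ingredients. The first reduces the noise in a single count.

**Lemma 3.2.** *For every $z>0$, there is a weighted procedure that takes $N\sim\mathrm{Poisson}(a^2)$, with $a\geq0$ unknown, and outputs $A\ge0$ with $\mathbb E^*|A-a|^{40}\le Cz^{40}$. Its cost is at most $C/z^2$. For $z\ge1$ it is an ordinary statistic.*

We arrange price intervals in a $B$-ary tree. Roughly speaking, an interval at depth $j$ holds a $B^{-j}$ fraction of the relevant mass, so reducing its noise costs $B^{-j}/\sigma^2$. There are $B^j$ such intervals. Treating all of them would cost $1/\sigma^2$ at every depth, which is too much. The second ingredient lets us treat only a few at a time.

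**Lemma 3.3.** *There is an absolute integer $B\ge 2^{10}$ such that the following holds with $D=B^{3/5}$. For every $J\ge0$, there is a polynomial $P_J$ in variables indexed by the depth-$J$ nodes of the $B$-ary tree such that:*

1. *$|P_J(X)-\mathrm{OR}(X)|\le1/10$ for every Boolean vector $X$;*
2. *the variables of any monomial have at most $D^j$ distinct ancestors at depth $j$, for each $j\le J$, where a node counts as its own ancestor;*
3. *the sum $\|P_J\|_1$ of the absolute coefficients is at most $\exp(CD^J)$.*

The third ingredient combines these into a test for one window of prices. Let $F_0(\mu)=\sup_{p\in[1/4,1]}p\,\mu([p,1])$.

**Lemma 3.4.** *For every $t\ge0$ and $\sigma>0$, there is a weighted procedure of cost at most $C/\sigma^2$ with output in $\{0,1\}$. With virtual probability at least $3/4$, it outputs $1$ if $\sqrt{F_0(\mu)}\ge t+\sigma$, and it outputs $0$ if $\sqrt{F_0(\mu)}\le t-\sigma$.*

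Theorem 2 follows by combining windows and searching over $t$. The proofs are in Appendix B.

## 4 A Procedure for Many Bidders: Estimating the Optimal Revenue

Theorem 2 has small bias but large fluctuations, so it is useful only for sums over many bidders. Revenue is not such a sum. The next lemma shows that only the *total* profit curve has to be known accurately.

**Lemma 4.1.** *Let $(G_i)$ and $(\tilde G_i)$ be profit curves with sums $G$ and $\tilde G$. Suppose that, on $[0,1]$,*
$$\max_i|\tilde G_i-G_i|\le r\qquad\text{and}\qquad|\tilde G-G|\le\eta\,(k+\min\{G,\tilde G\}).$$
*Then $|\mathrm{Rev}(\tilde G_1,\dots,\tilde G_n)-\mathrm{Rev}(G_1,\dots,G_n)|\le2k(\eta+r)$.*

The individual error $r$ is multiplied by $k$ rather than $n$, so empirical estimates are good enough for the individual curves. Algorithm 1 finds curves that agree with these estimates and with a debiased estimate of the total.

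---

**Algorithm 1: Estimator of the Optimal Revenue**

**Input:** $4m$ samples and the number of items $k$.

1. Set $\sigma^2=10C_*/\log n$, $\ \eta=\sigma\sqrt{n/(km)}$ and $\rho=2\sqrt{\log(800n(2m+1))/m}$. Let $\Lambda=\{0,\frac1{nm},\frac2{nm},\dots,1\}$.
2. From the first $m$ samples, compute the profit curves $\hat G_i$ of the empirical distributions.
3. Draw independent $N_i\sim\mathrm{Poisson}(m)$, and keep $N_i$ of the remaining values of bidder $i$. If some $N_i>3m$, return $0$.
4. For each $\lambda\in\Lambda$ and each $i$, run the procedure of Theorem 2 on the points $v-\lambda$, where $v>\lambda$ ranges over bidder $i$'s kept values. Use the interval
$$I=\sqrt m\,\Big[\big(\hat G_i(\lambda)^{1/2}-\rho\big)_+,\ \hat G_i(\lambda)^{1/2}+\rho\Big].$$
From the result $(\omega,Z)$, set $T_i(\lambda)=\hat G_i(\lambda)+\omega\,(Z^2/m-\hat G_i(\lambda))$. Let $T=\sum_iT_i$.
5. By linear programming, find profit curves $\tilde G_i$, linear between the points of $\Lambda$, such that on $\Lambda$
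$$\max_i|\tilde G_i-\hat G_i|\le2\rho\qquad\text{and}\qquad|\tilde G-T|\le3\eta(k+\tilde G).$$
6. **Return** $\mathrm{Rev}(\tilde G_1,\dots,\tilde G_n)$, or $0$ if the program is infeasible.

---

**Theorem 3.** *There are absolute constants $C,n_0$ such that, for $n\ge n_0$, $k\le\sqrt n$ and $Cn/\log n\le m\le\exp(n^{1/3})$, the output of Algorithm 1 is within*
$$C\sqrt{\frac{nk}{m\log n}}$$
*of $\mathrm{OPT}$ with probability at least $0.9$.*

The proof is in Appendix C. Solving for $m$ in Theorems 1 and 3 gives the sample complexity.

**Corollary 4.2.** *For $n\ge n_0$, $k\le\sqrt n$ and $\exp(-n^{1/4})\le\epsilon\le c$, estimating $\mathrm{OPT}$ to within $\epsilon$ with probability $2/3$ has sample complexity*
$$\Theta\!\left(\frac{nk}{\epsilon^2\log n}\right).$$

### 4.1 Applications

We return to the seller who is considering a redesign. Let $\mathcal M$ be a class of truthful auctions whose revenue on each profile lies in $[0,k]$. It might consist of her current auction alone, or of all second-price auctions with a common reserve.

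**Corollary 4.3.** *In the range of Corollary 4.2, suppose the revenue functions of $\mathcal M$ have pseudo-dimension $P\le n/(k\log n)$. Then $O(nk/(\epsilon^2\log n))$ samples suffice to estimate, to within $\epsilon$ and with probability $2/3$, the gap between $\mathrm{OPT}$ and the best expected revenue in $\mathcal M$.*

*Proof.* With probability $0.9$, empirical revenues are within $\epsilon/2$ of their means uniformly over $\mathcal M$ after $O(k^2(P+1)/\epsilon^2)$ samples [LLS01]. This is within the stated budget. Subtract the best empirical revenue from the estimate of Theorem 3. ∎

## 5 Discussion

We determined the sample complexity of estimating optimal revenue up to a constant factor. For one item, the optimal revenue can be estimated strictly before a near-optimal auction can be learned.

Our upper bound does not cover $\epsilon<\exp(-n^{1/4})$, because it takes a union bound over production costs. It also does not cover $k>\sqrt n$. The lower bound applies in both regimes. Unbounded regular distributions and heterogeneous items remain open.

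## A Proofs of Results in Section 3.1

### A.1 Two Priors

**Lemma A.1.** *There are fixed distributions $\nu_0,\nu_1$ on the integers, with finite fourth moments and $\gamma:=\mathbb E_{\nu_1}j_+-\mathbb E_{\nu_0}j_+>0$, that have the following property. For all $y_0\in\mathbb R$ and $\sigma\in(0,\frac12]$, the laws of $N\sim\mathrm{Poisson}((y_0+\sigma j)^2)$ under $j\sim\nu_0$ and under $j\sim\nu_1$ are within total variation distance $Ce^{-1/(8\sigma^2)}$.*

*Proof.* Let
$$f(w)=\left(\frac{\sin(w/3)}{w/3}\right)^6=\mathbb E\,e^{iwU},$$
where $U\in[-2,2]$ is a sum of six independent uniform variables on $[-\frac13,\frac13]$.

Let $P$ be entire and bounded on every horizontal strip, and let $R\ge1$. On the lines $|\mathrm{Im}\,w|=R$ we have $|f(w)|\le Ce^{2R}|w|^{-6}$ and $|\sin\pi w|\ge e^{\pi R}/3$. Apply the residue theorem to $f(w)P(w)/\sin\pi w$ between these lines. Vertical sides at half-integers contribute nothing in the limit, so
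$$\Big|\sum_{j\in\mathbb Z}(-1)^jf(j)P(j)\Big|\le Ce^{-R}\sup_{|\mathrm{Im}\,w|=R}|P(w)|.\tag{4}$$

Taking $P=1$ and $R\to\infty$ shows that $f$ has the same total mass $W\ge1$ on the even integers as on the odd integers. Let $\nu_0$ and $\nu_1$ be $f/W$ on these two sets. Their fourth moments are finite because $f(j)=O(j^{-6})$. Since $|U|\le2<\pi$, Abel summation gives
$$W\gamma=-\sum_{j\ge1}(-1)^jjf(j)=\mathbb E\,\frac{e^{iU}}{(1+e^{iU})^2}=\mathbb E\,\frac1{4\cos^2(U/2)}>0.$$

Finally, for any $g:\mathbb Z_{\ge0}\to[-1,1]$, take $P(w)=\sum_rg(r)e^{-y^2}y^{2r}/r!$ with $y=y_0+\sigma w$. Then
$$|P(w)|\le\exp(|y|^2-\mathrm{Re}\,y^2)=\exp\big(2\sigma^2(\mathrm{Im}\,w)^2\big).$$
With $R=1/(4\sigma^2)$, inequality (4) bounds the difference between the two means of $g(N)$ by $Ce^{-1/(8\sigma^2)}$. ∎

### A.2 Proof of Theorem 1

**The instances.** Let $\theta\le\frac14$ be a small absolute constant chosen below. Until it is chosen, the constants $C$ do not depend on it. Put $a=\theta k/n$ and $\sigma^2=1/(16\log n)$. Define $s_0\in[a,2a]$ by $(1-a)(1-e^{-s_0})=a$, and set
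$$y_0=\sqrt{ms_0},\qquad\Delta=\sigma\sqrt{s_0/m}.$$
For $m\ge n/(16\theta^3\log n)$ we have $\Delta\le\theta s_0$.

Under hypothesis $h\in\{0,1\}$, each bidder independently draws $j\sim\nu_h$ and sets
$$s=(y_0+\sigma j)^2/m,\qquad b=(1-a)(1-e^{-s}).$$
Her value is $1$ with probability $a$, $\frac12$ with probability $b$, and $0$ otherwise.

**The samples are indistinguishable.** A bidder's $m$ values can be simulated from one count $N\sim\mathrm{Poisson}(ms)$. Throw $N$ balls uniformly into $m$ bins, which makes the bin counts independent $\mathrm{Poisson}(s)$ variables. For each bin, independently report $1$ with probability $a$. Otherwise report $\frac12$ if the bin is occupied and $0$ if it is empty.

By Lemma A.1, the two laws of the entire data set are within total variation distance $n\cdot Cn^{-2}=C/n$.

**The revenues are separated.** Write
$$x=s-s_0=\Delta\big(2j+(\Delta/s_0)j^2\big).$$
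Then $\mathbb Ex^2\le C\Delta^2$ and $|b-a|\le|x|$. Also $b-a=(1-2a)(1-e^{-x})$. Since $a$, $\Delta$ and $\Delta/s_0$ are at most $\theta$, it follows that
$$\big|\mathbb E(b-a)_+-2\Delta\,\mathbb Ej_+\big|\le C\theta\Delta.\tag{5}$$

A bidder's profit curve is $\max\{a(1-\lambda),(a+b)(\frac12-\lambda)\}$, so $q(\lambda)=a+b\,\mathbf 1\{2b\lambda<b-a\}$. Let $\beta(\lambda)=\mathbb E\,q(\lambda)-a$, where the expectation is over the prior. Then
$$0\le\beta\le\mathbb Eb\le Ca,\qquad\int_0^1\beta=\tfrac12\mathbb E(b-a)_+.$$

Let $g(p)=\mathbb E\min\{k,\mathrm{Bin}(n,p)\}$. By (1), the prior mean of $\mathrm{OPT}$ is $\int_0^1g(a+\beta(\lambda))\,d\lambda$. For $p\le Ca$, Markov's inequality gives
$$g'(p)=n\Pr[\mathrm{Bin}(n-1,p)<k]\in[n(1-C\theta),\,n].$$
Together with (5), this yields
$$\big|\mathbb E\,\mathrm{OPT}-g(a)-n\Delta\,\mathbb Ej_+\big|\le C\theta n\Delta.$$
Choose $\theta$ small enough that the two prior means differ by at least $\gamma n\Delta/2$.

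By (2), replacing one bidder's $b$ by $b'$ changes $\mathrm{OPT}$ by at most $|b-b'|$. The Efron–Stein inequality gives $\mathrm{Var}(\mathrm{OPT})\le Cn\Delta^2$. Hence $\mathrm{OPT}$ is within $\gamma n\Delta/8$ of its prior mean except with probability $C/n$.

An estimator with error below $\gamma n\Delta/8$ and confidence $2/3$ would therefore identify $h$ with error probability at most $1/3+C/n$ under each hypothesis. For large $n$, this contradicts the total variation bound. Finally, $n\Delta\ge\sqrt{\theta nk/(16m\log n)}$. ∎

## B Proofs of Results in Section 3.2

### B.1 Proof Mechanism

We use two rules throughout.

*Splitting.* Assigning points independently to groups with probabilities $w_1,w_2,\dots$ produces independent Poisson processes with intensities $w_1\mu,w_2\mu,\dots$.

*Composition.* Run finitely many weighted procedures on independent data, choosing each from the earlier outputs, and multiply their weights. The result is a weighted procedure whose cost is at most the largest total cost along a run. Its virtual law is obtained by drawing each output in turn from its own virtual law. This follows by conditioning on the past, starting from the last procedure.

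Consequently, ordinary probabilistic arguments apply under $\Pr^*$.

### B.2 Proof of Lemma 3.2

Draw $Y\sim\mathrm{Gamma}(N+1,1)$. By the Poisson mixture representation of the noncentral chi-square distribution, $\sqrt Y$ has the law of $\|(a,0)+\xi\|$, where $\xi\sim\mathcal N(0,I_2/2)$. For $z\ge1$, output $A=\sqrt Y$ with weight $1$.

Suppose $z<1$. Fix a nonzero smooth radial function supported in the disc of radius $\frac12$. Let $V\in\mathbb R^2$ have density proportional to the squared modulus of its Fourier transform. Then $V$ has finite moments of every order. Its characteristic function $\chi$ is smooth, radial and supported in the unit disc.

Let $K$ be the real radial function with Fourier transform $\hat K(u)=\chi(zu)e^{\|u\|^2/4}$. Convolving $K$ with the density of $\xi$ gives the density of $zV$. By Cauchy–Schwarz and Plancherel,
$$\|K\|_1\le C\|(1+\|\cdot\|^2)K\|_2\le C\|(1-\nabla^2)\hat K\|_2\le e^{C/z^2}.$$

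Draw $X$ with density $|K|/\|K\|_1$. Output $A=\|(\sqrt Y,0)+X\|$ with weight $\omega=\|K\|_1\,\mathrm{sign}\,K(X)$. Because $K$ is radial, $\int f(\|y+x\|)K(x)\,dx$ depends on $y$ only through $\|y\|$. Therefore
$$\mathbb E[\omega f(A)]=\mathbb E\int f(\|(a,0)+\xi+x\|)K(x)\,dx=\mathbb E\,f(\|(a,0)+zV\|).$$
The moment bound follows from $\big|\|(a,0)+zV\|-a\big|\le z\|V\|$. ∎

### B.3 Proof of Lemma 3.3

There is a multilinear polynomial $Q$ of degree $O(\sqrt B)$ that approximates OR on $\{0,1\}^B$ to within $1/20$ [NS94]. Let
$$\alpha(y)=\Pr\big[\mathrm{Bin}\big(r,\tfrac{y+0.1}{1.2}\big)>r/2\big].$$
For a suitable $r=O(\log B)$, this degree-$r$ polynomial maps $[-0.1,0.1]$ into $[0,\frac1{100B}]$ and $[0.9,1.1]$ into $[1-\frac1{100B},1]$.

Set $\Psi(y)=Q(\alpha(y_1),\dots,\alpha(y_B))$. Suppose each $y_i$ is within $0.1$ of a bit $x_i$. By multilinearity, $\Psi(y)$ is the mean of $Q$ at a random Boolean vector that equals $x$ with probability at least $0.99$. Hence $|\Psi(y)-\mathrm{OR}(x)|\le0.1$. The degree of $\Psi$ is $O(\sqrt B\log B)$, which is at most $D$ once $B$ is a sufficiently large constant.

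Let $P_0$ be a single variable. Obtain $P_J$ by applying $\Psi$ to copies of $P_{J-1}$ on the $B$ subtrees of the root. Property 1 follows by induction. Every monomial of $P_J$ is a product of at most $D$ monomials from these copies, which gives property 2. Property 3 follows from $\|P_J\|_1\le\|\Psi\|_1\max\{1,\|P_{J-1}\|_1\}^D$. ∎

### B.4 Proof of Lemma 3.4

If $t<\sigma$, always output $1$. Assume from now on that $t\ge\sigma$. For $u\in[t^2,4t^2]$, define
$$M(u)=\mu([t^2/u,1]),\qquad h(u)=M(u)-u.$$
The function $M$ is nondecreasing.

- In the *low case*, $\sqrt{F_0}\le t-\sigma$, we have $M(u)\le u(1-\sigma/t)^2$. Hence $h(u)\le-\sigma t$ for every $u$.
- In the *high case*, $\sqrt{F_0}\ge t+\sigma$, some $u$ has $M(u)\ge u(1+2\sigma/t)$. For this $u$, $h(u)\ge2\sigma t$.

**The tree.** Divide $(t^2,4t^2]$ recursively into $B$ equal parts. A node $v$ at depth $j$ is an interval of length $L_j=3t^2B^{-j}$, with right endpoint $u_v$. Stop at the first depth $H$ with $L_H\le\sigma t$, so that $B^H\le3Bt/\sigma$.

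Let $h^*$ be the maximum of $h(u_x)$ over leaves $x$. In the low case, $h^*\le-\sigma t$. In the high case, rounding $u$ up to a leaf endpoint gives $h^*\ge\sigma t$.

For the root $o$, put $\mu_o=M(4t^2)$. For a node $v$ with parent $v'$, put $\mu_v=M(u_{v'})-M(u_v)$. Each $\mu_v$ is the mass of a price interval. Every leaf $x$ satisfies
$$M(u_x)=\mu_o-\sum_{v}\mu_v,$$
where the sum runs over the non-root ancestors of $x$.

Every node endpoint is also a leaf endpoint. So if $v$ is an ancestor of $x$ at depth $j\ge1$, then
$$\mu_v\le M(u_{v'})-M(u_x)\le h^*-h(u_x)+L_{j-1}.\tag{6}$$
Similarly, $\mu_o\le h^*+4t^2$.

**Estimates at the nodes.** Split the data, giving a fraction $w_j=2^{-j-1}/B$ to each pair consisting of a depth $j$ and a position among siblings. Nodes that share a pair have different parents, so their price intervals are disjoint. We obtain mutually independent counts $N_v\sim\mathrm{Poisson}(w_j\mu_v)$.

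Let $z_j=c_0\sigma B^{2j/5}$, with $c_0$ chosen below. Apply Lemma 3.2 to $N_v$ with parameter $z_j\sqrt{w_j}$, and divide the output by $\sqrt{w_j}$. This defines $A_v$ with
$$\mathbb E^*|A_v-\sqrt{\mu_v}|^{40}\le Cz_j^{40}.$$
Its cost is at most $C/(w_jz_j^2)$, and it is an ordinary statistic if $w_jz_j^2\ge1$.

**An ideal test.** For now, ignore costs and take the $A_v$ to be independent with their virtual laws. For each leaf $x$, define
$$\tilde h(x)=A_o^2-\sum_vA_v^2-u_x,$$
again summing over the non-root ancestors of $x$. The ideal test outputs $1$ if some leaf has $\tilde h(x)>0$.

Let $e_j=C_1z_jB^{j/20}$. By Markov's inequality, a node at depth $j$ has $|A_v-\sqrt{\mu_v}|>e_j$ with virtual probability at most $CC_1^{-40}B^{-2j}$. Choose the absolute constant $C_1$ so that, with virtual probability at least $0.95$, this happens at no node. On that event,
$$-2\sqrt{\mu_v}\,e_j\le A_v^2-\mu_v\le2\sqrt{\mu_v}\,e_j+e_j^2.\tag{7}$$

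Summing geometric series gives
$$E_1:=\sum_{j=0}^He_j\le Cc_0\sigma(t/\sigma)^{9/20}\le Cc_0\sqrt{\sigma t},\qquad E_2:=2te_0+\sum_{j=1}^H\sqrt{L_{j-1}}\,e_j\le Cc_0\sigma t.$$
Choose $c_0$ so that $E_1^2$ and $E_2$ are both at most $\sigma t/20$.

In the low case, fix any leaf $x$ and put $\Gamma=h^*-h(u_x)\ge0$. By (6), (7) and $\mu_o\le4t^2$,
$$\tilde h(x)\le h^*-\Gamma+2\sqrt\Gamma E_1+E_1^2+2E_2\le h^*+2E_1^2+2E_2<0.$$
In the high case, take a leaf attaining $h^*$. Then
$$\tilde h(x)\ge h^*-2\sqrt{h^*}E_1-E_1^2-2E_2\ge h^*/2-3E_1^2-2E_2>0.$$
Thus the ideal test is correct with virtual probability at least $0.95$.

**Implementing the test at low cost.** The quantity $w_jz_j^2$ increases with $j$. If $w_0z_0^2\ge1$, the ideal test is an ordinary statistic and we are done. Otherwise $\sigma\le C$. Let $J\le H$ be the last depth with $w_Jz_J^2<1$.

For each node $y$ at depth $J$, let $X_y$ indicate that some leaf descending from $y$ (possibly $y$ itself) has $\tilde h>0$. The ideal test is $\mathrm{OR}(X)$. The variable $X_y$ depends only on the estimates at ancestors of $y$ and on ordinary statistics at greater depths.

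Choose a monomial of $P_J$ with probability proportional to its absolute coefficient. At depths up to $J$, run the node procedures *only at ancestors of the variables in this monomial*. Evaluate the monomial using these outputs and the ordinary statistics below depth $J$. Multiply the result by the procedures' weights, the sign of the coefficient, and $\|P_J\|_1$. Call this product $S$.

By independence, $\mathbb ES=\mathbb E^*P_J(X)$. By Lemma 3.3 and $D^J\le D^J/(w_Jz_J^2)$,
$$\log|S|\le CD^J+\sum_{j\le J}\frac{CD^j}{w_jz_j^2}\le\frac C{\sigma^2}\sum_{j\ge0}(2B^{-1/5})^j\le\frac C{\sigma^2}.$$

Put $S'=(S+0.1)/1.2$. Its mean lies in $[0,1]$ for every $\mu$. The mean is at most $1/4$ in the low case and at least $3/4$ in the high case. Toss a fair coin, and output either $1$ with weight $2S'$ or $0$ with weight $2(1-S')$. The virtual law is Bernoulli with mean $\mathbb ES'$. Since $\sigma\le C$, the cost is at most $C/\sigma^2$. ∎

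### B.5 Proof of Theorem 2

**Amplification.** Using a fraction $w$ of the data multiplies $\sqrt{F_0}$ by $\sqrt w$. For $\delta\le1/4$, split this fraction into $O(\log(1/\delta))$ equal parts, apply Lemma 3.4 to each, and take a majority. This gives a test at precision $\sigma$ with virtual error probability $\delta$ and cost
$$\frac{C\log^2(1/\delta)}{w\sigma^2}.\tag{8}$$

**All prices.** For $\ell\ge0$, let $\mu_\ell$ be the image of $\mu$ under $x\mapsto\min\{4^\ell x,1\}$. Then $F(\mu)=\sup_\ell4^{-\ell}F_0(\mu_\ell)$.

Test $\sqrt{F_0(\mu_\ell)}$ against the threshold $2^\ell t$ at precision $2^\ell\sigma$. Use data fraction $2^{-\ell-1}$ and error probability $2^{-\ell-3}$, and output the OR of the answers. Only the finitely many $\ell$ with $4^{-\ell}m\ge\sigma^2$ are needed, because the others cannot witness $F\ge(t+\sigma)^2$.

The total error probability is at most $1/4$. By (8), the total cost is at most
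$$C\sigma^{-2}\sum_\ell(\ell+1)^22^{-\ell}\le C/\sigma^2.$$
Hence Lemma 3.4 and the bound (8) also hold with $F$ in place of $F_0$.

**Search.** Start from $I$. Given a current interval $[x,x+L]$, test $\sqrt F$ against $x+L/2$ at precision $L/6$. Keep the upper two thirds on output $1$ and the lower two thirds on output $0$. Unless the test errs, the new interval contains $\sqrt F$ whenever the old one did. Stop when the length is at most $\sigma/2$, and output the left endpoint.

Number the stages backward, so that the last stage is $r=1$. Stage $r$ starts with an interval of length between $\frac\sigma3(\frac32)^r$ and $\frac\sigma2(\frac32)^r$. Give it data fraction $2^{-r}$ and error probability $4^{-r}$. By (8), the total cost is at most
$$C\sigma^{-2}\sum_rr^2(8/9)^r\le C_*/\sigma^2.$$

If the first error occurs at stage $r$, both the output and $\sqrt F$ lie in that stage's starting interval. Therefore
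$$\mathbb E^*(Z-\sqrt F)^2\le\frac{\sigma^2}4\Big(1+\sum_{r\ge1}4^{-r}(9/4)^r\Big)\le\sigma^2.\qquad∎$$

## C Proofs of Results in Section 4

### C.1 Proof of Lemma 4.1

For $s\in[0,1]$, let $G_i^s=(1-s)G_i+s\tilde G_i$ and $G^s=\sum_iG^s_i$. Define $\varphi_i$, $\tau$ and $\tau_{-i}$ using these curves, and put $\delta_i=\tilde G_i-G_i$. The integrand in (1) is multilinear in the $q_i(\lambda)$, so (2) gives
$$\frac d{ds}\mathrm{Rev}(G_1^s,\dots,G_n^s)=\sum_i\mathbb E\,\delta_i(\tau_{-i})=\mathbb E(\tilde G-G)(\tau)+\mathbb E\sum_i\big(\delta_i(\tau_{-i})-\delta_i(\tau)\big).$$

We have $\tau_{-i}=\tau$ unless $i$ is among the top $k$ bidders, with ties broken by index. The last sum thus has at most $k$ nonzero terms, and its absolute value is at most $2kr$.

The first term on the right has absolute value at most $\eta(k+\mathbb EG^s(\tau))$. Since $\tau_{-i}\le\tau$ and profit curves are nonincreasing,
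$$\mathbb EG^s(\tau)\le\sum_i\mathbb EG_i^s(\tau_{-i})=\mathbb E\sum_i(\varphi_i-\tau_{-i})_+\le k.$$
The derivative is therefore at most $2k(\eta+r)$ in absolute value. Integrating over $s$ completes the proof. ∎

### C.2 Proof of Theorem 3

Let $\zeta=\sigma\sqrt{n/m}=\eta\sqrt k$. Choosing the constant in the theorem large enough ensures that $\zeta\le1/6$. We analyze step 3 as though unlimited samples were available. This changes the algorithm with probability at most $ne^{-m}$.

**The empirical curves.** We use the relative deviation inequalities for half-lines [BBL05, Theorem 5.1]. Let $S(p)=\Pr[v_i\ge p]$, and let $\hat S$ be its empirical version. Each of
$$S-\hat S\le\varrho\sqrt S\qquad\text{and}\qquad\hat S-S\le\varrho\sqrt{\hat S},\qquad\text{where }\varrho=2\sqrt{\frac{\log(2m+1)+\log(4/\delta)}m},$$
holds for all $p$ with probability at least $1-\delta$.

Take $\delta=1/(200n)$, so that $\varrho=\rho$. With probability at least $0.99$, every bidder then has $|\sqrt{\hat S}-\sqrt S|\le\rho$. Since $\sqrt{G_i(\lambda)}=\sup_p\sqrt{p-\lambda}\sqrt{S(p)}$, it follows that
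$$\big|\hat G_i^{1/2}-G_i^{1/2}\big|\le\rho\quad\text{and}\quad|\hat G_i-G_i|\le2\rho\qquad\text{for all $i$ and $\lambda$}.\tag{9}$$
Condition on a first sample satisfying (9).

**Bias.** For fixed $i$ and $\lambda$, the points in step 4 form a Poisson process of total mass at most $m$, with $F=mG_i(\lambda)$. By (9), $\sqrt F\in I$. Applying (3) and Cauchy–Schwarz,
$$|\mathbb ET-G|\le\sum_i\Big(2\sigma\sqrt{G_i/m}+\sigma^2/m\Big)\le2\zeta\sqrt G+\zeta^2\le2\eta(k+G).$$

**Fluctuations.** For fixed $\lambda$, the $T_i(\lambda)$ are independent. Our choice of $\sigma$ gives $|\omega|\le n^{1/10}$. Since $Z\in I$,
$$|T_i-\hat G_i|\le n^{1/10}\rho\,(2\sqrt{G_i}+3\rho).$$
Apply Hoeffding's inequality and a union bound over $\Lambda$. With probability at least $0.99$, throughout $\Lambda$,
$$|T-\mathbb ET|\le Cn^{1/10}\rho\sqrt{(G+n\rho^2)\log(nm)}.$$

The assumed range of $m$ gives $\log(nm)\le2n^{1/3}$ and $n\rho^2\le C\log^2n$. For $n\ge n_0$, the last bound is therefore at most
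$$\frac{Cn^{13/30}\log n}{\sqrt m}\sqrt{1+G}\le\zeta\sqrt{k+G}\le\eta(k+G).$$
Combining this with the bias bound, we have $|T-G|\le3\eta(k+G)$ on $\Lambda$.

**The fitted curves.** Let $\bar G_i$ be the piecewise linear interpolant of $G_i$ on $\Lambda$. These are profit curves, and the preceding bounds show that they are feasible in step 5. Any feasible solution satisfies
$$|\tilde G_i-\bar G_i|\le4\rho,\qquad|\tilde G-\bar G|\le3\eta(2k+\tilde G+\bar G)$$
on $\Lambda$, and hence on $[0,1]$ by linearity. Since $\eta\le1/6$, the second inequality implies
$$|\tilde G-\bar G|\le12\eta\,(k+\min\{\tilde G,\bar G\}).$$

By Lemma 4.1, the revenues of $(\tilde G_i)$ and $(\bar G_i)$ differ by at most $24k\eta+8k\rho$. Moreover, $|\bar G_i-G_i|\le1/(nm)$. Applying (2) to one bidder at a time shows that interpolation changes the revenue by at most $1/m$.

The total error is at most
$$24\zeta\sqrt k+8k\rho+1/m.$$
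Because $k\le\sqrt n$, we have $\sqrt k\rho\le Cn^{5/12}/\sqrt m$. Thus for $n\ge n_0$ the error is at most
$$25\zeta\sqrt k=O\!\left(\sqrt{\frac{nk}{m\log n}}\right).$$
The total failure probability is at most $0.02+ne^{-m}\le0.1$. ∎
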